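# Rank-one updates of sufficient matrices and the linear complementarity problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that LCP$(q,A)$ with rational data can be solved in polynomial time for every $Q_0$ matrix $A$ such that $A+A^t$ has at most one negative eigenvalue. Neither copositivity nor any sign condition on the entries or minors is needed. More generally, if a $Q_0$ matrix $A$ differs from a given sufficient matrix $B$ by a matrix of rank one, then LCP$(q,A)$ reduces in polynomial time to problems with matrix $B$. Unless P = NP, these statements do not extend to two negative eigenvalues or to rank two, even for $Q$ matrices. When $A+A^t$ has one negative eigenvalue, we also characterize the $Q$ property, test it in polynomial time, and show that testing the $Q_0$ property is co-NP-complete.

*Keywords:* $Q_0$ matrix; Sufficient matrix; Positive subdefinite matrix; Polynomial algorithm; Lemke's algorithm

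## 1. Introduction

The *negative index* $\nu(A)$ of a real square matrix $A$ is the number of negative eigenvalues of $A+A^t$. Negative index zero means positive semidefinite (PSD). The positive subdefinite (PSBD) matrices of Martos [13] and Crouzeix et al. [7] have negative index at most one.

For $A\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem LCP$(q,A)$ asks for $x,w$ with

$$w-Ax=q,\qquad w\ge0,\quad x\ge0,\tag{1.1}$$

$$w^tx=0.\tag{1.2}$$

The problem is *feasible* if (1.1) can be satisfied. We write $A\in Q_0$ if every feasible LCP$(q,A)$ has a solution, and $A\in Q$ if every LCP$(q,A)$ has one.

Mohan, Neogy and Das [15] examined which properties of PSD matrices pass to PSBD matrices. They proved that PSBD matrices of rank at least two lie in $Q_0$ and are processed by Lemke's algorithm. They also showed that the PSBD property can be lost under a principal pivot transform (PPT). The negative index and the $Q_0$ property both survive pivoting, so one may ask whether these two properties alone make the problem tractable. We prove that they do. For rational data, our results are as follows.

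1. If $A\in Q_0$, $B$ is a given sufficient matrix and $\operatorname{rank}(A-B)\le1$, then LCP$(q,A)$ reduces in polynomial time to problems with matrix $B$ (Theorem 3.1). Consequently, all $Q_0$ matrices with $\nu(A)\le1$ are handled in polynomial time (Corollary 3.1).
2. If $\nu(A)=1$, one linear program and two PSD complementarity problems decide whether $A\in Q$. When $A\in Q$, Lemke's algorithm with a suitable covering vector solves every instance after a suitable PPT (Theorem 3.2). Deciding whether $A\in Q_0$ is co-NP-complete (Theorem 3.3).
3. Without the $Q_0$ hypothesis, the problem is NP-hard for $\nu(A)\le1$. For $\nu(A)\le2$, finding a solution is NP-hard even when $A$ is promised to be a $Q$ matrix (Theorem 3.4).

The main general extension of polynomial solvability beyond PSD matrices is the theory of sufficient matrices of bounded handicap, due to Kojima et al. [11]. It was recently strengthened by E.-Nagy and Végh [8] and by Ma, Végh and Vladu [12]. That theory does not cover our class. A $Q_0$ matrix of negative index one need not be sufficient, and when it is, its handicap can be exponential under every scaling (Example 3.1).

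The closest earlier algorithm is the binary search of Adsul et al. [1] for rank-one bimatrix games; see also [10]. We use their idea in Lemma 3.4. In a game, the bounded strategy sets supply an interval on which to search. The $Q_0$ property supplies no such interval, and our main task is to find one. We do so by facial reduction, in the sense of [3], and an analysis of half-lines of solutions.

For comparison, quadratic programming is NP-hard with one negative eigenvalue [17], and copositivity testing becomes hard at two [4]. Theorem 3.2 is an analogue of the characterizations of $Q$ matrices within the classes $P_0$ [2] and $L$ [16].

Section 2 fixes notation and states the known results that we use. Section 3 contains the proofs.

## 2. Preliminaries

For real $a$ put $a^+=\max\{a,0\}$ and $a^-=\max\{-a,0\}$. We write $z_J$ for the restriction of a vector $z$ to an index set $J$, and $\mathbf 1_J$ for the indicator vector of $J$. A vector is *positive* if all its coordinates are positive.

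A matrix $A$ is *PSBD* if $x^tAx<0$ forces $A^tx\ge0$ or $A^tx\le0$. A matrix $B$ is *column sufficient* if the products $x_i(Bx)_i$ can all be nonpositive only when they all vanish. It is *sufficient* if $B$ and $B^t$ are column sufficient [6]. The *handicap* of $B$ is the least $\kappa\ge0$ for which

$$\sum_i\big(x_i(Bx)_i\big)^-\le(1+4\kappa)\sum_i\big(x_i(Bx)_i\big)^+\quad\text{for all }x.$$

Let $\kappa^*(B)$ be the infimum of the handicap of $DB$ over positive diagonal matrices $D$.

A PPT exchanges $x_i$ with $w_i$ for some indices $i$ in the relation $w=Ax$. It preserves $x^tw$, and hence the negative index. It also preserves the classes $Q_0$ and $Q$.

**Theorem 2.1** [7, Proposition 2.2; 15, Theorem 3.5]. *A PSBD matrix $A$ of rank at least two satisfies $\nu(A)\le1$ and $A\in Q_0$.*

**Theorem 2.2** [19]. *A matrix is sufficient if and only if its handicap is finite.*

**Theorem 2.3** [8, Theorem 1.5]. *For rational $q$ and rational sufficient $B$, one can solve LCP$(q,B)$, or show it infeasible, in time polynomial in the input size and $\kappa^*(B)$. In particular, PSD problems take polynomial time.*

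**Theorem 2.4** [5, Section 4.4]. *Let $d>0$. If $x=0$ is the only solution of LCP$(0,A)$ and the only solution of LCP$(d,A)$, then Lemke's algorithm, with covering vector $d$ and lexicographic pivoting, solves LCP$(q,A)$ for every $q$.*

In algorithmic statements all data are rational, and *size* means binary encoding length. We use the following standard facts [18].

- Linear programs can be solved in polynomial time.
- A nonempty polyhedron has a relative interior point whose size is polynomial in the number of variables and the largest size of a defining inequality. Vertices and finite optimal values obey similar bounds.
- An interval of length less than $H^{-2}$ contains at most one rational with denominator at most $H$. Continued fractions find it in polynomial time.

## 3. $Q_0$ and $Q$ matrices of small negative index

We begin with an example showing that negative index one gives no control over the handicap.

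**Example 3.1.** For $c\ge0$ let

$$A_c=\begin{bmatrix}1&1&0\\0&1&1\\c&0&1\end{bmatrix}.$$

All principal minors are positive, so $A_c$ is sufficient. Since $A_0$ is positive definite, $\nu(A_c)\le1$. For $c>0$, the vectors $(1,-2,0)$, $(0,1,-2)$ and $(-2/c,0,1)$ give the products $x_i(A_cx)_i$

$$(-1,4,0),\qquad(0,-1,4),\qquad(4/c^2,0,-1).$$

Multiplying the three resulting handicap inequalities for $DA_c$ cancels $D$ and gives $(1+4\kappa^*(A_c))^3\ge c^2/64$.

Our algorithm deletes variables one at a time, so it is convenient to work with subspaces. Let $K$ be a finite set divided into pairs $\{e,e'\}$, and let $S$ be a further finite set of *unpaired* coordinates. For $J\subseteq K$ put $J'=\{e':e\in J\}$, and call $J$ *pair-free* if $J\cap J'=\emptyset$.

A vector $z\in\mathbb R^{K\cup S}$ is *complementary* if the support of $z_K$ is pair-free. For an affine subspace $X$ put

$$F(X)=\{z\in X:z\ge0\},\qquad \operatorname{Sol}(X)=\{z\in F(X):z\text{ is complementary}\}.$$

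Then $\operatorname{Sol}(X)$ is the union of the finitely many polyhedra $\{z\in F(X):\operatorname{supp}z_K\subseteq T\}$ with $T$ pair-free. We call these its *cells*.

On $\mathbb R^K$ define

$$\langle y,v\rangle=\sum_{e\in K}y_ev_{e'},\qquad \pi_\pm(v)=\sum_{e\in K}(v_ev_{e'})^\pm .$$

Orthogonal complements refer to this nondegenerate form. A subspace $W\subseteq\mathbb R^K$ is *sufficient* if, for some constant $c$,

$$\pi_-(v)\le c\,\pi_+(v)\quad(v\in W),\qquad \pi_+(y)\le c\,\pi_-(y)\quad(y\in W^\perp).\tag{3.1}$$

Let $\Gamma(B)=\{(x,Bx):x\in\mathbb R^n\}$, with $x_i$ paired with $(Bx)_i$. Then $\Gamma(B)^\perp=\Gamma(-B^t)$. By Theorem 2.2 applied to $B$ and $B^t$, the subspace $\Gamma(B)$ is sufficient whenever $B$ is. The solution set of LCP$(q,A)$ is $\operatorname{Sol}((0,q)+\Gamma(A))$.

For a pair-free set $J$, define

$$W/J=\{v_{K\setminus(J\cup J')}:v\in W,\ v_J=0\}.$$

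The next lemma puts basic facts about sufficient matrices [6,9] in the form we need. The perturbation argument in (iii) also appears in [8].

**Lemma 3.1.** *Let $W\subseteq\mathbb R^K$ be sufficient, with $|K|=2m$.*

(i) $\dim W=m$.

(ii) *If $F(p+W)\ne\emptyset$, then $\operatorname{Sol}(p+W)\neq\emptyset$. Any two solutions $z,\tilde z$ satisfy $z_e\tilde z_{e'}=0$ for all $e$.*

(iii) *If $v\in W$ is nonnegative and complementary, some nonnegative $y\in W^\perp$ has the same support as $v$.*

(iv) *$W/J$ is sufficient for every pair-free $J$.*

**Proof.** (i) By (3.1), $W$ meets the $m$-dimensional space $\{v:v_e=-v_{e'}\ \forall e\}$ only in $0$. Likewise $W^\perp$ meets $\{y:y_e=y_{e'}\ \forall e\}$ only in $0$. Both dimensions are therefore at most $m$, and their sum is $2m$.

(ii) The quadratic function $\langle z,z\rangle$ is nonnegative on $F(p+W)$. By the Frank–Wolfe theorem it attains its minimum at some $z$. The optimality conditions give $\mu\ge0$ such that $y=z-\mu\in W^\perp$ and $z_e\mu_{e'}=0$ for all $e$. Thus

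$$y_ey_{e'}=z_ez_{e'}+\mu_e\mu_{e'}\ge0 .$$

By (3.1) these products vanish, so $z$ is complementary. For two solutions, the vector $z-\tilde z\in W$ has products $-z_e\tilde z_{e'}-\tilde z_ez_{e'}\le0$, and these vanish by (3.1).

(iii) Let $T=\operatorname{supp}v$. If there is no such $y$, Stiemke's theorem gives $u\in W$ with $u_{T'}\ge0$ and $u_{T'}\ne0$. Consider $v-\varepsilon u$ for small $\varepsilon>0$. At $e\in T$ its product is $-\varepsilon u_{e'}(v_e-\varepsilon u_e)\le0$, and at least one of these products has order $\varepsilon$. On pairs disjoint from $T$ the products are $O(\varepsilon^2)$. This contradicts (3.1).

(iv) The orthogonal complement of $\{v\in W:v_J=0\}$ is the sum of $W^\perp$ and the space of vectors supported on $J'$. Hence $(W/J)^\perp=W^\perp/J$. A vector vanishing on $J$ has zero products on the deleted pairs, so (3.1) is inherited. □

An *oracle for $W$* returns a point of $\operatorname{Sol}(p+W)$ whenever $F(p+W)\neq\emptyset$. We may replace its answer by a vertex of a cell containing it, so the answer has polynomial size. An oracle for $\Gamma(B)$ is just a solver for feasible problems LCP$(\cdot,B)$.

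**Lemma 3.2.** *Let $W$ be sufficient. Each of the following takes polynomial time and one call to an oracle for $W$:*

(i) *answering an oracle query for $W/J$;*

(ii) *given $p\ge0$, finding a pair-free $T$ such that $\operatorname{Sol}(p+W)=\{z\in F(p+W):\operatorname{supp}z\subseteq T\}$.*

**Proof.** (i) Extend the query point $p$ by zeros. By Lemma 3.1(ii) and (iv), some $z\in p+W$ vanishes on $J$ and is nonnegative and complementary outside $J\cup J'$. Such a $z$ can be chosen of polynomial size, so we can compute in advance an integer $H$ exceeding all $|z_e|$.

The point $z+H\mathbf 1_{J'}$ lies in $\operatorname{Sol}(p+H\mathbf 1_{J'}+W)$ and is positive on $J'$. By Lemma 3.1(ii), every solution of this shifted problem vanishes on $J$. The restriction of any such solution answers the query.

(ii) Obtain a solution $z^*$, and let $T_0$ be its support. Every solution $z$ vanishes on $T_0'$. Outside $T_0\cup T_0'$ it agrees with $z-z^*\in W$. Its restriction to those coordinates is therefore a nonnegative complementary vector of $W/T_0'$.

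Let $T_1$ be the union of the supports of the nonnegative vectors in $(W/T_0')^\perp$. Linear programming finds $T_1$. It is itself the support of such a vector, so it is pair-free by (3.1). By Lemma 3.1(iii), every solution is supported in $T=T_0\cup T_1$. Conversely, $T$ is pair-free, so every feasible point supported in $T$ is a solution. □

A *system* $(V,W)$ consists of a subspace $V\subseteq\mathbb R^{K\cup S}$ and a sufficient subspace $W\subseteq\mathbb R^K$ such that

$$V_0=\{v\in V:v_K\in W\}$$

has codimension at most one in $V$. Choose a linear function $\lambda$ with $V_0=V\cap\ker\lambda$, taking $\lambda=0$ if $V_0=V$.

Let $X=p+V$ with $p\ge0$. Its *slices* are the sets $X_s=\{z\in X:\lambda(z)=s\}$, where $s$ lies in the closed interval $\Lambda=\lambda(F(X))$. The projection of a slice to $\mathbb R^K$ lies in a translate of $W$. By Lemma 3.2(ii),

$$\operatorname{Sol}(X_s)\text{ is a polyhedron, and one oracle call yields its description.}\tag{3.2}$$

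Now let $t$ be an affine function, and put

$$\Sigma^\pm=\{z\in\operatorname{Sol}(X):\pm t(z)\ge0\},\qquad \Lambda^\pm=\lambda(\Sigma^\pm).$$

Each $\Lambda^\pm$ is a finite union of closed intervals, at most one for each cell. Compute an integer $H$ of polynomial size that exceeds the absolute numerator and the denominator of every finite endpoint of these intervals and of $\Lambda$. The *end slices* are the slices at the endpoints of $\Lambda\cap[-H,H]$.

**Lemma 3.3.** *Suppose that $X$ contains a positive point, and that $\Sigma^+$ contains a half-line $\{z+\tau r:\tau\ge0\}$ with $r_K\ne0$. Then $\Sigma^+$ meets an end slice.*

**Proof.** We have $z,r\ge0$, and $z+r$ is complementary. So the half-line lies in one cell. If $\lambda(r)\ne0$, the interval of $\Lambda^+$ belonging to that cell is unbounded. It then contains $H$ or $-H$, and the claim follows.

Suppose $\lambda(r)=0$. Then $r_K$ is a nonzero, nonnegative, complementary vector of $W$. By Lemma 3.1(iii), choose a nonnegative $y\in W^\perp$ with the same support.

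The function $\zeta\mapsto\langle y,\zeta_K\rangle$ vanishes on $V_0$, so on $X$ it is an affine function of $\lambda(\zeta)$. It is nonnegative on $F(X)$, zero at $z$, and positive at the positive point. Hence $\lambda(z)$ is an endpoint of $\Lambda$, and $z$ lies in an end slice. □

**Lemma 3.4.** *Suppose $S=\emptyset$ and $W\subseteq V$. Given $z^-\in\Sigma^-$ and $z^+\in\Sigma^+$, one can find $z\in\operatorname{Sol}(X)$ with $t(z)=0$ in polynomial time, using an oracle for $W$.*

**Proof.** Here every slice is a translate of $W$, so $\Lambda=\Lambda^-\cup\Lambda^+$ by Lemma 3.1(ii). By (3.2), membership in $\Lambda^\pm$ can be tested. It suffices to find $s\in\Lambda^-\cap\Lambda^+$, because the polyhedron $\operatorname{Sol}(X_s)$ then contains a point with $t=0$.

Start with $a=\lambda(z^-)$ and $b=\lambda(z^+)$. Bisect, keeping $a\in\Lambda^-$ and $b\in\Lambda^+$, until $|a-b|<H^{-2}$. If $b\in\Lambda^-$, take $s=b$.

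Otherwise let $s$ be the point of $\Lambda^-$ nearest to $b$ in the closed interval between $a$ and $b$. The points strictly between $s$ and $b$ belong to the closed set $\Lambda^+$, so $s\in\Lambda^+$. Also, $s$ is an endpoint of one of the intervals forming $\Lambda^-$, so its denominator is at most $H$. Continued fractions recover it from $a$ and $b$. □

We can now prove the main result.

**Theorem 3.1.** *Let $A,B,q$ be rational, with $B$ sufficient and $\operatorname{rank}(A-B)\le1$. Given a solver for feasible problems LCP$(\cdot,B)$ as an oracle, one can do one of the following in time polynomial in the size of $(A,B,q)$:*

(a) *solve LCP$(q,A)$;*

(b) *show that LCP$(q,A)$ is infeasible;*

(c) *conclude correctly that $A\notin Q_0$.*

**Proof.** Test feasibility by linear programming, and suppose that $p=(x,w)$ satisfies (1.1). The rank assumption makes $(\Gamma(A),\Gamma(B))$ a system.

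Say that a subspace $V$ *has property $Q_0$* if $\operatorname{Sol}(X)\ne\emptyset$ for every translate $X$ of $V$ with $F(X)\neq\emptyset$. For $V=\Gamma(A)$ this means $A\in Q_0$.

We give a recursive procedure. Its input is a system $(V,W)$ and a point $p\ge0$. When $V$ has property $Q_0$, it returns a point of $\operatorname{Sol}(X)$, where $X=p+V$. It uses the first applicable case below. Linear programming determines which case that is.

*Case 0: $V=V_0$.* Then $X$ is a single slice, and (3.2) applies.

*Case 1: the set $J$ of coordinates that vanish throughout $F(X)$ is nonempty.* Let $\hat V$ consist of the vectors of $V$ that vanish on $J$, with the coordinates in $J$ deleted. Keep the pairs disjoint from $J$, and regard all other remaining coordinates as unpaired. Form $J_0\subseteq J$ by choosing one element from each pair that meets $J$, and put $\hat W=W/J_0$.

The vectors of $\hat V$ that come from $V_0$ form a subspace of codimension at most one, and their paired parts lie in $\hat W$. Thus $(\hat V,\hat W)$ is a system.

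To see that property $Q_0$ is inherited, choose $p^\circ\in F(X)$ positive outside $J$. Let $\hat p\ge0$ vanish on $J$, and let $\zeta\in F(\hat p+V)$. For small $\varepsilon>0$, the point $p^\circ+\varepsilon(\zeta-\hat p)$ lies in $F(X)$. Hence $\zeta_J=0$. In particular, every solution for $\hat p+V$ restricts to a solution of the smaller system.

Apply the procedure to $(\hat V,\hat W)$ and the restriction of $p$, and extend the answer by zeros.

In the remaining cases, $X$ contains a positive point.

*Case 2: some coordinate $e\in S$ is bounded on $F(X)$.* Let a vertex $p^*$ attain its maximum $\tau$. Apply the procedure to $(V,W)$ and $p^*-\tau\mathbf 1_{\{e\}}$, and add $\tau\mathbf 1_{\{e\}}$ to the answer. Coordinate $e$ vanishes throughout the new feasible set, so the recursive call enters Case 1.

*Case 3: $S\ne\emptyset$, and every coordinate in $S$ is unbounded on $F(X)$.*

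Suppose first that some $r\in V$ has $r_K=0$ and $r_S>0$. Put $\hat V=\{v_K:v\in V\}$. Then $(\hat V,W)$ is a system. It inherits property $Q_0$, since for $\hat p\ge0$ a solution for $(\hat p,0)+V$ restricts to one for $\hat p+\hat V$. Apply the procedure to this system and $p_K$. Lift the answer to $X$, and add a multiple of $r$ to make its coordinates in $S$ nonnegative.

Suppose next that there is no such $r$. Summing recession directions of $F(X)$ gives $g\in V$ with $g\ge0$ and $g_S>0$. So $X-\tau\mathbf 1_S$ is feasible for every $\tau>0$, and by property $Q_0$ it has a solution. It follows that $\operatorname{Sol}(X)$ contains points with $\min_{e\in S}z_e\ge\tau$ for every $\tau$.

There are finitely many cells, so $\min_{e\in S}z_e$ is unbounded on one of them. That cell contains a half-line whose direction $r\in V$ has $r_S>0$. By assumption $r_K\neq0$. Lemma 3.3, with $t=0$, shows that an end slice contains a solution, and (3.2) finds it.

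*Case 4: $S=\emptyset$.* Write $|K|=2m$. By property $Q_0$, the orthant $\mathbb R^K_+$ is covered by the finitely many subspaces $V+\mathbb R^T$ with $T$ pair-free. One of them must be all of $\mathbb R^K$, so $\dim V\ge m$.

Put $\tilde V=V+W$ and $\tilde X=p+\tilde V$. Since $V\cap W=V_0$ has codimension one in $V$, we have $\dim\tilde V=m+1$. Hence $(\tilde V,W)$ is a system, and

$$X=\{z\in\tilde X:t(z)=0\}$$

for an affine function $t$, which we take to be zero if $V=\tilde V$.

The oracle gives $z^-\in\operatorname{Sol}(p+W)\subseteq\operatorname{Sol}(\tilde X)$. If $t(z^-)=0$, return it. Otherwise choose the sign of $t$ so that $t(z^-)<0$. The level sets of $t$ in $\tilde X$ are now translates of $V$. By Lemma 3.4 for $(\tilde V,W)$, it remains to find $z^+\in\operatorname{Sol}(\tilde X)$ with $t(z^+)\ge0$.

If $t$ is bounded above on $F(\tilde X)$, let a vertex $p^*$ maximize it. Apply the procedure to $(V,W)$ and $p^*$. The answer $z^+$ satisfies $t(z^+)=t(p^*)\ge t(p)=0$. Since $t$ is nonconstant on $\tilde X$, the optimal face $F(p^*+V)$ has no positive point. By convexity, some coordinate vanishes throughout it, so this recursive call also enters Case 1.

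If $t$ is unbounded above on $F(\tilde X)$, then property $Q_0$ shows that it is unbounded above on $\operatorname{Sol}(\tilde X)$. Some cell therefore contains a half-line on which $t\ge0$. Lemma 3.3 for $(\tilde V,W)$ places a suitable $z^+$ in an end slice, and (3.2) finds it.

*Running time.* Each call makes at most one recursive call, and the number of coordinates drops at least at every second call. The depth is therefore at most $4n+1$.

Every $V$ that occurs is obtained from $\Gamma(A)$ by setting some coordinates to zero and deleting some coordinates. Every $W$ has the form $\Gamma(B)/J$. These subspaces can be computed afresh from $A$ and $B$, so their descriptions have uniformly polynomial size. Lemma 3.2(i) supplies their oracles.

Each new base point is obtained by deleting or zeroing coordinates of $p$, or of a vertex of $F(p+V)$ or $F(p+\tilde V)$. By Cramer's rule it equals $Mp$ for a matrix $M$ whose size is polynomial in the size of $(A,B)$ alone. Write the base points with common denominators. The bit lengths then grow by an additive polynomial amount at each level, and so remain polynomial. Finally, replace every returned point by a vertex of a cell containing it. All the work is then polynomial.

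*Failure.* Run the same procedure without assuming $A\in Q_0$. Any point it returns is a solution. It can fail only by finding $\dim V<m$ in Case 4, or by finding no required point in the slices examined in Case 0, 3 or 4. Property $Q_0$ is inherited at every recursive call, so a failure proves $A\notin Q_0$. □

**Lemma 3.5.** *Let $\nu(A)=1$ and $G=A+A^t$. Choose $v$ with $\delta=-v^tGv>0$, and put*

$$u=Gv,\qquad B=A+uu^t/\delta .$$

*Then $x^tBx\ge(u^tx)^2/(2\delta)$ for all $x$. For rational $A$, such data can be found in polynomial time.*

**Proof.** Let $x_0=x+(u^tx/\delta)v$, so that $v^tGx_0=0$. If $x_0^tGx_0<0$, then $G$ is negative definite on a plane, contrary to $\nu(A)=1$. Hence

$$2x^tAx=x_0^tGx_0-(u^tx)^2/\delta\ge-(u^tx)^2/\delta,$$

which gives the inequality. Symmetric Gaussian elimination finds a rational $v$. □

**Corollary 3.1.** *For rational $q$ and rational $A\in Q_0$ with $\nu(A)\le1$, one can solve LCP$(q,A)$, or show it infeasible, in polynomial time. For any rational $A\in Q_0$, given together with a rational sufficient $B$ such that $\operatorname{rank}(A-B)\le1$, the same can be done in time polynomial in the input size and $\kappa^*(B)$.*

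**Proof.** The second statement follows from Theorems 3.1 and 2.3. For the first, take $B=A$ if $A$ is PSD, and use the PSD matrix of Lemma 3.5 otherwise. □

**Remark 3.1.** The corollary covers every matrix of negative index one in any subclass of $Q_0$. Examples are the row sufficient, copositive plus, copositive star and $Z$ matrices, and Eaves's class $L$; see [5]. By Theorem 2.1, it also covers all PPTs of PSBD matrices of rank at least two. The algorithm does not need to know why its matrix belongs to $Q_0$.

We turn to the recognition of $Q$ and $Q_0$ matrices.

**Theorem 3.2.** *Let $\nu(A)=1$, and let $u,\delta,B$ be as in Lemma 3.5. Suppose $Ax>0$ for some $x\ge0$, as is necessary for $A\in Q$. Then every LCP$(p,B)$ is solvable, and $\varphi(p)=u^tx/\delta$ is the same for all its solutions $x$. The following are equivalent:*

(i) $A\in Q$;

(ii) *LCP$(u,A)$ and LCP$(-u,A)$ are solvable;*

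(iii) $(1+\varphi(u))(1-\varphi(-u))>0$;

(iv) *some PPT of $A$ satisfies the hypothesis of Theorem 2.4 for some $d>0$.*

*In particular, membership in $Q$ is decidable in polynomial time for rational matrices of negative index one.*

**Proof.** If $y\ge0$ and $B^ty\le0$, then $y^tBy\le0$. Lemma 3.5 gives $u^ty=0$, so $A^ty\le0$. Since $Ax>0$ for some $x\ge0$, we conclude that

$$y\ge0,\quad B^ty\le0\quad\Longrightarrow\quad y=0.\tag{3.3}$$

By Farkas's lemma, every LCP$(p,B)$ is feasible. As $B$ is PSD, its solution set is nonempty and convex. Two solutions satisfy $(x-\tilde x)^tB(x-\tilde x)\le0$, so $u^tx=u^t\tilde x$.

The graph of $\varphi$ is a finite union of polyhedral cones. Thus $\varphi$ is linear on each of finitely many polyhedral cones covering $\mathbb R^n$, and is therefore Lipschitz. Put

$$f_q(\rho)=\rho+\varphi(q+\rho u).$$

A vector $x$ solves LCP$(q+tu,A)$ exactly when it solves LCP$(q+\rho u,B)$ for some $\rho$ with $f_q(\rho)=t$. The function $f_0$ has slope $1+\varphi(u)$ for $\rho>0$ and slope $1-\varphi(-u)$ for $\rho<0$. Since $f_q-f_0$ is bounded, these are also the two extreme slopes of the piecewise affine function $f_q$.

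Clearly (i) implies (ii). Under (ii), $f_0$ takes both signs, which gives (iii).

Assume (iii). Then $f_0$ vanishes only at $0$, so a solution $x$ of LCP$(0,A)$ solves LCP$(0,B)$. From $x^tBx=0$ we get $B^tx=-Bx\le0$, and (3.3) gives $x=0$.

Next choose $q$ outside all proper subspaces spanned by columns of $(I,-A)$. For large $t$, the vector $q+tu$ also avoids them, and by (iii) the equation $f_q(\rho)=t$ has exactly one root. The solution set of LCP$(q+tu,A)$ is then nonempty and convex. Each solution $(x,w)$ has exactly $n$ positive coordinates, belonging to independent columns, so this set is also finite. Hence the solution is unique. Pivoting to its complementary basis turns $q+tu$ into a positive vector $d$, and proves (iv).

Finally, (iv) implies (i) by Theorem 2.4 and the invariance of $Q$ under pivoting. The last assertion follows from (iii) and Theorem 2.3. □

**Theorem 3.3.** *Deciding whether a rational matrix of negative index one belongs to $Q_0$ is co-NP-complete. It remains so for matrices that differ from a skew-symmetric matrix in a single entry.*

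**Proof.** The set of $q$ for which LCP$(q,A)$ is feasible but unsolvable is a polyhedral cone with finitely many polyhedral cones removed. Each inequality defining these cones has polynomial size. The set is thus a union of relatively open faces of an arrangement of such hyperplanes. If it is nonempty, it contains a $q$ of polynomial size. On this $q$, the algorithm of Theorem 3.1, with $B$ from Lemma 3.5, must report $A\notin Q_0$. This proves membership in co-NP.

For hardness, take a Subset Sum instance with positive integers $a_1,\dots,a_n$ and positive integer target $\beta$. Put

$$M=\begin{bmatrix}a^t\\ I\end{bmatrix},\quad b=\begin{bmatrix}\beta-\frac12\\ \mathbf 1\end{bmatrix},\quad \hat b=\begin{bmatrix}\beta+\frac12\\ \mathbf 1\end{bmatrix},\quad A=\begin{bmatrix}0&M^t&0\\-M&0&b\\0&-\hat b^t&0\end{bmatrix}.$$

Then $A$ is skew-symmetric apart from one off-diagonal entry, and $\nu(A)=1$. We show that $A\in Q_0$ exactly when no subset of the $a_i$ sums to $\beta$.

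Write the variables as $(x,y,\tau)$, with $y=(y_0,\dots,y_n)$. Write $q=(-c,h,t)$ and $Y=\{y\ge0:M^ty\ge c\}$. By linear programming duality, LCP$(q,A)$ is solvable exactly when there are $\tau\ge0$ and a minimizer $y$ of $(h+\tau b)^ty$ over $Y$ such that

$$\hat b^ty\le t,\qquad \tau(t-\hat b^ty)=0.\tag{3.4}$$

When $b^ty$ or $\hat b^ty$ is minimized over $Y$, we have $y_i=(c_i-a_iy_0)^+$ for $i\ge1$, and $y_0\ge0$ minimizes, respectively,

$$(\beta\mp\tfrac12)y_0+\sum_{i=1}^n(c_i-a_iy_0)^+.\tag{3.5}$$

Suppose $\sum_{i\in\alpha}a_i=\beta$. Take $c_i=a_i$ for $i\in\alpha$ and $c_i=0$ otherwise, with $h=b$ and $t=\beta$. The point $x=0$, $y=(0,c)$, $\tau=0$ is feasible. In a solution, $y$ would minimize $b^ty$, so $y_0=1$ by (3.5). Then $\hat b^ty\ge\beta+\frac12$, contradicting (3.4). Hence $A\notin Q_0$.

Suppose now that no subset sums to $\beta$. The slopes of the two functions (3.5) then have the same signs, so $b$ and $\hat b$ have the same minimizers over $Y$. Let LCP$(q,A)$ be feasible, so that $\min_Y\hat b^ty\le t$.

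Let $\tau_0$ be the least $\tau\ge0$ with $h+\tau b\ge0$. For $\tau\ge\tau_0$, the minimizers of $(h+\tau b)^ty$ form a nonempty face $Y_\tau$ of $Y$. Let $I^-$ and $I^+$ be the sets of $\tau\ge\tau_0$ for which $Y_\tau$ has a point with $\hat b^ty\le t$ and $\hat b^ty\ge t$, respectively. They cover $[\tau_0,\infty)$. They are closed, since each of the finitely many faces of $Y$ is optimal for a closed set of $\tau$. For large $\tau$, every vertex of $Y_\tau$ minimizes $b^ty$, so $I^-\ne\emptyset$.

If $I^+\ne\emptyset$, the two sets meet. By convexity, some $Y_\tau$ then has a point with $\hat b^ty=t$, and (3.4) holds.

If $I^+=\emptyset$, then $\tau_0=0$. Indeed, otherwise a coordinate of $h+\tau_0b$ vanishes, and the corresponding $y_i$ can be increased without bound within $Y_{\tau_0}$. So $0\in I^-$, and (3.4) holds with $\tau=0$. Hence $A\in Q_0$. □

The last theorem shows that, unless P = NP, the $Q_0$ hypothesis cannot be dropped from Corollary 3.1, and rank one cannot be replaced by rank two. Its encoding of a circuit as a triangular complementarity problem with low-rank feedback follows Mehta [14].

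**Theorem 3.4.** (i) *Deciding whether LCP$(q,A)$ is solvable is NP-hard for $\nu(A)\le1$.*

(ii) *From a Subset Sum instance one can construct in polynomial time $A,B,q$, with $B$ positive definite and $\operatorname{rank}(A-B)\le2$, such that $A\in Q$ if the instance is solvable, and LCP$(q,A)$ has no solution otherwise. Hence, unless P = NP, no polynomial algorithm solves LCP$(q,A)$ for all $Q$ matrices with $\nu(A)\le2$.*

**Proof.** We start with (ii). Let the instance be $(a,\beta)$. We construct a map of the plane whose winding number counts its solutions.

Let $\psi(\theta)=1-|2\theta-1|$ on $[0,1]$. Its iterates are $\psi^k(\theta)=\operatorname{dist}(2^k\theta,2\mathbb Z)$. For $1\le i\le n$ put

$$g_i(\theta)=\min\{1,\ 2^{n+1}(\psi^{i-1}(\theta)-\tfrac12)^+\}.$$

Call the odd multiples of $2^{-n-1}$ in $[0,1]$ *midpoints*. They are exactly the points with $\psi^n(\theta)=\frac12$. At a midpoint, $|\psi^{i-1}(\theta)-\frac12|\ge2^{-n-1}$. Thus $g_i(\theta)\in\{0,1\}$ records the branch of $\psi$ used at step $i$, and each vector of $\{0,1\}^n$ equals $g(\theta)$ at exactly one midpoint.

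Define a path $\gamma=(\gamma_1,\gamma_2)$ by

$$\gamma_1(\theta)=|a^tg(\theta)-\beta|+4|\psi^n(\theta)-\tfrac12|-\tfrac12,$$

$$\gamma_2(\theta)=\psi^{n+2}(\theta/2+2^{-n-3})-\tfrac12=\operatorname{dist}(2^{n+1}\theta+\tfrac12,\,2\mathbb Z)-\tfrac12 .$$

We have $\gamma_2=0$ exactly when $2^{n+1}\theta$ is an integer. At even integers, $\gamma_1\ge\frac32$. At midpoints, $\gamma_2$ passes from positive to negative, with $\gamma_1=-\frac12$ if $a^tg=\beta$ and $\gamma_1\ge\frac12$ otherwise.

So $\gamma$ avoids the origin, and it begins and ends on the positive horizontal axis. It crosses the negative horizontal axis once for each solution of the instance, always counterclockwise.

For $\xi\in\mathbb R^2$ put $\sigma=\xi_1^++\xi_2^+$ and

$$\Phi(\xi)=\sigma\,\gamma(\xi_2^+/\sigma)+(\xi_1^-+\xi_2^-,\,0),$$

where the first term is zero if $\sigma=0$. This map is continuous and positively homogeneous. At nonzero points outside the open first quadrant, its value lies on the positive horizontal axis. Hence it vanishes only at $0$, and its winding number on a circle about $0$ is the number of solutions of the instance.

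Replace $\theta$ by $\xi_2^+$ in the formulas for $\gamma$, and multiply each constant term by $\sigma$. This computes $\Phi$ by $O(n)$ linear operations and positive parts. List the positive parts in order as $x_1,\dots,x_m$, including $\xi_1^\pm$ and $\xi_2^\pm$ among them. We obtain matrices $N,U,C$ of polynomial size, with $N$ strictly lower triangular, such that

$$x_i=\big((Nx+U\xi)_i\big)^+,\qquad \Phi(\xi)=Cx-\xi .$$

For $q\in\mathbb R^m$, define $x^q(\xi)$ recursively by $x_i=((Nx+U\xi-q)_i)^+$. This is the unique solution of LCP$(q-U\xi,I-N)$. Put

$$\Phi_q(\xi)=Cx^q(\xi)-\xi,\qquad A'=I-N-UC.$$

Then LCP$(q,A')$ is solvable exactly when $\Phi_q$ has a zero.

For fixed $q$, induction on $i$ shows that $x^q(\xi)-x^0(\xi)$ is bounded in $\xi$. Hence $\Phi_q-\Phi$ is bounded, and $\Phi_q$ has the same winding number as $\Phi$ on large circles. If the instance is solvable, this number is positive. Every $\Phi_q$ then has a zero, so $A'\in Q$.

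Now take $q'=U\eta$ with $\eta=(-1,0)^t$, so that $\Phi_{q'}(\xi)=\Phi(\xi-\eta)-\eta$. If the instance is unsolvable, $\Phi$ misses the negative horizontal axis, and LCP$(q',A')$ has no solution.

It remains to scale the rows. Let $\mu\ge1$ be an integer bounding all $|N_{ij}|$, and put $D=\operatorname{diag}((m\mu)^{-2i})_{i=1}^m$. The entries of the strictly triangular matrix $D^{1/2}ND^{-1/2}$ are at most $1/m$ in absolute value, so its norm is less than one. Thus $B=D(I-N)$ is positive definite.

Put $A=DA'$ and $q=Dq'$. Row scaling preserves solvability and the $Q$ property. Moreover, $A$ agrees with $B$ on $\ker C$, which has codimension at most two. Hence $\operatorname{rank}(A-B)\le2$ and $\nu(A)\le2$. A polynomial algorithm for these $Q$ matrices would decide Subset Sum: run it on $(q,A)$ for its allotted time and check the output.

For (i), use a scalar input $\xi$ and the function $\gamma_1(\min\{1,\xi^+\})+\frac12$. It has a zero exactly when the instance is solvable. Include the constant $1=1^+$ among the $x_i$, and absorb the constant terms of the recursion into $q$. The function then has the form $Cx^q(\xi)-\xi$, with $C$ a single row. The same construction gives an equivalent LCP with $\nu(A)\le1$. □

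**Remark 3.2.** The hardness results concern binary-encoded data; we do not claim strong NP-hardness. Theorem 3.4 also does not settle the case of sufficient matrices of a fixed negative index $k\ge2$, which we leave open.
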